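# Polynomial-Time Learning of Discrete Exponential Family PCA at Fixed Rank and Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a globally correct learning algorithm for exponential family principal component analysis (PCA) over a finite alphabet. The observations are assumed to be independent draws from a rank-$k$ model with $n$ conditionally independent features, each taking $a$ values. The loadings, the base measures and the distribution of the latent codes are unknown and arbitrary, and the natural parameters need not be bounded. With $n^{\mathrm{poly}(k,a,\log(1/\epsilon))}$ samples and time, the algorithm learns the data distribution to total variation error $\epsilon$. With probability $1-\epsilon$, it also reconstructs the mean parameters of a new observation with a squared Hellinger error, summed over all $n$ features, that is independent of $n$. The cost is polynomial for every fixed rank, alphabet and accuracy. The method combines eigenvector computations, a robust mean estimator and one convex program. It is improper, in that it does not return a rank-$k$ factorization. The total variation guarantee extends to binomial and Poisson data with polynomially bounded numbers of trials and means.**

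## I. Introduction

Standard PCA can be solved globally, whatever the data. Exponential family PCA [1] is a better model for binary, categorical and count data, but it gives up this property. The low-rank structure now lies in the natural parameters, which are seen only through a non-linearity and sampling noise. Guo and Schuurmans [2] asked whether the model can nevertheless be fitted globally and efficiently, and whether one can proceed when the family is unknown. We answer a statistical form of both questions, in the semi-parametric setting of [3], where the latent codes follow an arbitrary distribution.

Earlier guarantees restrict the model. Analyses of low-rank estimators for binary data bound the natural parameters [4], [5]. Algorithms for restricted Boltzmann machines, a special case, constrain the signs, sparsity or norms of the weights [6], [7]. Sequence models of low logit rank can be learned, but from logit queries instead of samples [8].

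The closest results without such restrictions concern mixtures of $K$ binary product distributions. These can be learned in time $(n/\epsilon)^{O(K^3)}$ [9], and the exponent was later improved to $O(K^2)$ [10]. They cover codes supported on a bounded number of points. A general rank-$k$ model needs $n^{\Omega(k)}$ components, for which these bounds are exponential. Recent algorithms that are polynomial in the number of components rely on Gaussian noise [11], [12].

In this paper we remove all restrictions on the loadings and the codes. For fixed rank, alphabet and accuracy, we learn the model in polynomial time. We also denoise a typical observation with error $O(1/n)$ per feature, the parametric rate. To our knowledge, neither guarantee was available even for logistic PCA. As one consequence, a restricted Boltzmann machine with $k$ hidden units and arbitrary weights can be learned in time $n^{\mathrm{poly}(k,\log(1/\epsilon))}$. Treating it as a mixture gives the exponent $O(4^k)$, although with a better dependence on $\epsilon$.

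The algorithm splits the data whenever a low-degree polynomial can be predicted from a small random subset of the features. An entropy argument limits the number of splits. In a cell that cannot be split, bounded linear statistics concentrate. Low rank then forces the codes in that cell to be close together.

Section II describes the model. Section III states and proves the main result. Section IV treats count data and gives a lower bound, and Section V concludes.

## II. Preliminaries

### A. Exponential Family PCA

Given a $t\times n$ data matrix $X$, exponential family PCA seeks natural parameters $ZW$ of rank $k$ that explain $X$. Theorem 1 of [2] asserts that, with a ridge penalty of weight $\beta$, this problem equals a concave maximization. That equality can fail when the relevant eigenvalues are tied.

For example, take the unit-variance Gaussian family, $X=I_2$ and $k=1$, and drop additive constants. The problem has value $-1/(2+2\beta)$. Substituting $I/2$ for $ZZ^\top$ shows that the concave program has the smaller upper bound $-1/(1+2\beta)$. We therefore do not use this reformulation. We aim directly at the fitted means and the fitted distribution.

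### B. The Model

Each row $x$ of $X$ is generated independently. A code $z\in\mathbb R^k$ is drawn from a distribution $\pi$. Given $z$, the $n$ features are independent, and feature $j$ takes the value $\omega\in[a]$ with probability

$$f_{j\omega}(z)=\frac{\exp(z\cdot w_{j\omega})}{\sum_{\alpha}\exp(z\cdot w_{j\alpha})}.\tag{1}$$

The vectors $W=(w_{j\omega})$ are arbitrary. Adding a constant coordinate to $z$ allows arbitrary positive base measures, so (1) includes every exponential family on $[a]$, possibly a different one for each feature. The case $a=2$ is logistic PCA.

Write $P_z$ for the law of $x$ given $z$, and $P$ for its marginal law. We identify $x$ with its indicator array in $\{0,1\}^{n\times a}$, so that $\mathbb E[x\mid z]=f(z)$. Sets of pairs $(j,\omega)$ are likewise identified with arrays. We write $g^2$ for an entrywise square, and $x_A$ for $x$ with the features outside $A$ set to zero. For $U\subseteq[n]$, let

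$$d_U(f,f')=\sum_{j\in U}\sum_\omega\Big(\sqrt{f_{j\omega}}-\sqrt{f'_{j\omega}}\Big)^2,\qquad d=d_{[n]}.$$

Then $\sqrt{d_U}$ satisfies the triangle inequality. It also bounds the total variation distance (TV) between the two product distributions on $U$. The $d_U$-diameter of a set of codes is that of its image under $f$. Running times count arithmetic operations.

## III. Efficient Global Learning

*Theorem 1:* There are an absolute constant $c_0$ and a randomized algorithm with the following property. Let $n,a\ge2$, $k\ge1$ and $0<\epsilon<1/2$, and put $\Lambda=(k+a+\log(1/\epsilon))^{c_0}$. For every $W$ and $\pi$ in (1), given $k$, $\epsilon$ and independent samples from $P$, the algorithm uses at most $n^\Lambda$ samples and operations. With probability at least $9/10$ it returns both of the following:

(a) a map $\hat f$ such that a new pair $(z,x)$ satisfies $d(\hat f(x),f(z))\le\Lambda$ with probability at least $1-\epsilon$;

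(b) a distribution $\hat P$ with $\mathrm{TV}(\hat P,P)\le\epsilon$.

Both can be evaluated, and $\hat P$ can be sampled, in time $n^\Lambda$.

We prove the theorem through a sequence of lemmas, which are assembled in Section III-A. Let $m$ be the least power of two exceeding a large absolute constant times $(ka)^3+\log(1/\epsilon)$. Call a quantity *moderate* if it is at most $n^{m^{O(1)}}$. Put

$$\rho=\frac1{16m},\qquad\kappa=(2an)^{-2m},\qquad\xi=\frac{\kappa^2}8,\qquad\lambda=10^5.$$

"With high probability" means that the failure probability can be made smaller than the reciprocal of any prescribed moderate quantity.

Let $S\subseteq[n]$ contain each feature independently with probability $\rho$, independently of $x$, and let $\tilde x=x_S/\rho$. A *cell* is a set of possible observations. Fix a cell $C$ and a block $A\subseteq[n]$. For a formal polynomial $F$ of degree at most $m$ in the variables $x_{j\omega}$, $j\in A$, define

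$$\mathcal E(F)=\mathbb E\big[(F(x)-F(\tilde x))^2\mid C\big]+\kappa\|F\|^2,$$

where $\|F\|$ is the Euclidean norm of the coefficients. Call $C$ *$A$-stable* if $\mathrm{Var}(F(x)\mid C)\le\lambda\mathcal E(F)$ for all such $F$. Testing stability is a generalized eigenvalue problem, and a violation can be rounded as in Cheeger's inequality [13].

*Lemma 1:* Suppose that $1/P(C)$ and the cost of testing membership in $C$ are moderate. In moderate time and with high probability, one can either certify that $C$ is $A$-stable, or split it by a test $F(x)>\tau$ with

$$p\ge\xi,\qquad\tilde p\le p/40.\tag{2}$$

Here $p$ is the conditional probability of the smaller side. The number $\tilde p$ is the conditional probability that $F(x)$ and $F(\tilde x)$ lie on different sides of $\tau$.

*Proof:* Estimate both quadratic forms to within $\kappa\|F\|^2/2\le\mathcal E(F)/2$, and maximize the ratio of the estimates. If the maximum is at most $\lambda/2$, the cell is stable. Otherwise we obtain $F$ with $\|F\|=1$ and $\mathrm{Var}(F\mid C)\ge10^4\mathcal E$, where $\mathcal E=\mathcal E(F)$.

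Let $\tau_0$ be a conditional median of $F(x)$, and let $\sigma^2=\mathbb E[(F(x)-\tau_0)^2\mid C]$. Viewing $p$ and $\tilde p$ as functions of $\tau$, we have

$$\int2|\tau-\tau_0|\,p\,d\tau=\sigma^2,\qquad\int2|\tau-\tau_0|\,\tilde p\,d\tau\le\sqrt{\mathcal E}\,(2\sigma+\sqrt{\mathcal E}).$$

The inequality follows from Cauchy–Schwarz, because the integral of $2|\tau-\tau_0|$ between $y$ and $y'$ is at most $|y-y'|(|y-\tau_0|+|y'-\tau_0|)$.

Since $|F(x)|\le\kappa^{-1/2}$, we may restrict to $|\tau|\le\kappa^{-1/2}$. On this range $\int2|\tau-\tau_0|\,\xi\,d\tau\le\kappa\le\mathcal E$. Hence some $\tau$ has $\tilde p+\xi\le p/40$.

Estimate $p$ and $\tilde p$ to within $\xi/4$, uniformly in $\tau$, using empirical distribution functions. Accept any $\tau$ whose estimates satisfy $\tilde p+\xi/2\le p/40$. Such a $\tau$ exists, and it satisfies (2). ■

A split of this kind can be predicted from $x_S$. However, $x_S$ carries only a $\rho$ fraction of any information about the sampling noise. The next lemma makes this precise using a form of Shearer's inequality [14].

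*Lemma 2:* There are an explicit $N=(an)^{O(k)}$ and a distribution $Q$ such that every cell $C$ satisfies

$$\mathbb E_S\,\mathrm{KL}\big(P(x_S\mid C)\,\|\,Q(x_S)\big)\le\log N+\rho\log\frac{eN}{P(C)}.$$

*Proof:* The equations $f_{j\omega}(z)/f_{j\alpha}(z)=i/(2a^2n)$, for $1\le i\le2a^2n$, define $(an)^{O(1)}$ affine hyperplanes. These have at most $N=(an)^{O(k)}$ sign patterns. Codes with the same pattern have the same most likely symbols, and their probability ratios to those symbols agree within $1/(2a^2n)$. Their probabilities therefore agree within $1/(an)$.

For each pattern choose a code $z$, and set $g=(f(z)+1/(an))/(1+1/n)$. Every $P_z$ is then pointwise at most $e$ times one of the product distributions $P_g$. Let $Q(g,x)=P_g(x)/N$, repeating some $g$ if necessary. Then $P(x)\le eNQ(x)$.

The law $Q'(g,x)=P(x\mid C)Q(g\mid x)$ has $\mathrm{KL}(Q'\|Q)\le\log(eN/P(C))$. Its $g$-marginal has divergence at most $\log N$ from uniform. For any law $\nu$, the chain rule and convexity give

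$$\mathrm{KL}\big(\nu(x_S)\|P_g(x_S)\big)\le\sum_{j\in S}\mathbb E_\nu\,\mathrm{KL}\big(\nu(x_j\mid x_{<j})\|P_g(x_j)\big).$$

The right side has mean $\rho\,\mathrm{KL}(\nu\|P_g)$ over $S$. Apply this with $\nu=Q'(\cdot\mid g)$, add the divergence of the $g$-marginal, and then discard $g$. ■

*Lemma 3:* Put $\delta=(\xi/N)^{8m}$. Consider a binary tree of cells, rooted at the whole space, in which every split satisfies (2) and only cells of probability at least $\delta/2$ are split. The tree has at most $2/(\delta\xi)$ leaves. The leaves of probability at most $2\delta$ have total probability at most $2^{-m}$.

*Proof:* Every leaf has probability at least $\delta\xi/2$, which gives the first claim.

Let $h$ be the binary entropy. A split has entropy $h(p)$. Given $(S,x_S)$, its entropy is at most $h(p/40)\le h(p)/2$, by Fano's inequality. Summing over the subtree below any node $C$ gives

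$$H(\text{leaf}\mid C,S,x_S)\le\tfrac12H(\text{leaf}\mid C).$$

Mutual information is at most the average divergence from any fixed reference law. Lemma 2, applied to the leaves, therefore gives

$$H(\text{leaf}\mid C)\le2I(\text{leaf};x_S\mid C,S)\le H_0:=2\log N+2\rho\log\frac{2eN}{\delta\xi}.$$

Follow $\log(1/P(C))$ along the path of a random observation. From any node, its expected further increase is at most $H_0$. It therefore increases by $2H_0$ with probability at most $1/2$. A single step increases it by at most $\log(1/\xi)$.

Restarting this argument $m$ times shows that it reaches $m(2H_0+\log(1/\xi))$ with probability at most $2^{-m}$. This level is at most $7m\log(N/\xi)\le\log(1/(2\delta))$. ■

Thus almost all observations end in stable cells. Stability resembles a Poincaré inequality, and it yields concentration by the moment method of [15].

*Lemma 4:* Let $C$ be $A$-stable, with $\mu=\mathbb E[x\mid C]$. For every array $g$ supported on $A$ with entries in $[-1,1]$, conditionally on $C$,

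$$\|g\cdot(x-\mu)\|_{L^{2m}}\le O(m^5)\sqrt{g^2\cdot\mu+1}.$$

*Proof:* Let $K<\infty$ be the best constant in place of $O(m^5)$. Fix $g$, and put $\sigma^2=g^2\cdot\mu+1$, $Y=g\cdot(x-\mu)$ and $y_i=\|Y\|_{L^i}$. Applying the definition of $K$ to $g^2$ gives $\|g^2\cdot x\|_{L^m}\le(1+K)\sigma^2$. Hoeffding's inequality, conditionally on $x$, then gives

$$\|g\cdot(\tilde x-x)\|_{L^{2m}}\le\nu:=O(m^{3/2})\,\sigma\sqrt{1+K},$$

where we may take $\nu\ge1$.

For $i=1,2,4,\dots,m$, the polynomial $Y^i$ has coefficient norm at most $(2an)^i$. Stability and Hölder's inequality imply

$$y_{2i}^{2i}-(\mathbb EY^i)^2\le\lambda\big(i^2\nu^2(y_{2i}+\nu)^{2i-2}+1\big).$$

If $y_{2i}\ge6\sqrt\lambda\,m\nu$, the right side is at most $y_{2i}^{2i}/2$. This is impossible for $i=1$, since $\mathbb EY=0$. For $i\ge2$ it gives $y_{2i}\le2^{1/(2i)}y_i$. Hence $y_{2m}\le12\sqrt\lambda\,m\nu$.

Taking the supremum over $g$ gives $K\le O(m^{5/2})\sqrt{1+K}$, so $K=O(m^5)$. ■

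We next use the linear structure of (1). Within a set of bounded diameter, the distance between two codes is controlled by $k$ fixed linear statistics and a class of intersections of two halfspaces.

*Lemma 5:* Let $Z$ be a nonempty compact set of codes with $d_U$-diameter at most $D$, and put $V=58ak^2D$. There are an array $b$ with entries in $[0,1]$ and a family $\mathcal G$ of arrays, all supported on $U$, such that $g^2\le b$ for $g\in\mathcal G$ and, for all $z,z'\in Z$,

$$b\cdot f(z)\le V,\qquad d_U(f(z),f(z'))\le(2k+4a+6)\max_{g\in\mathcal G}|g\cdot(f(z)-f(z'))|.\tag{3}$$

The family consists of $k$ arrays $g^{(l)}$ and the sets

$$T(\alpha,u,s)=\{(j,\omega)\in J:\ \bar w_{j\omega}\cdot u>\max(\bar w_{j\alpha}\cdot u,\,s)\},$$

where $\alpha\in[a]$, $u\in\mathbb R^k$ and $s\in\mathbb R$. Here the symbols of each feature are suitably relabeled, the vectors $\bar w_{j\omega}$ are fixed, and $b=1$ on the fixed set $J$.

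*Proof:* Fix $z_0\in Z$ and let $c=f(z_0)$. Relabel so that symbol $1$ is most likely under each $c_j$. Choose from $Z-z_0$ a basis $(z_l-z_0)_l$ of its span with maximal volume. By Cramer's rule, every element of $Z-z_0$ has coordinates in $[-1,1]$ in this basis.

Let $\bar w_{j\omega}$ have entries $(w_{j\omega}-w_{j1})\cdot(z_l-z_0)$, padded with zeros to length $k$. For $j\in U$ put

$$b_{j\omega}=\min(\|\bar w_{j\omega}\|_1^2,1),\qquad J=\{(j,\omega):\|\bar w_{j\omega}\|_1>1\}.$$

Let $g^{(l)}_{j\omega}$ be the $l$th entry of $\bar w_{j\omega}$ off $J$, and zero on $J$.

Take $z,z'\in Z$ with coordinate difference $u\in[-2,2]^k$. Fix a feature $j$ and suppress it from the notation. With $f=f(z)$, $f'=f(z')$ and $\theta_\omega=\bar w_\omega\cdot u$, we have $f_\omega/f'_\omega=\exp(\theta_\omega-\zeta)$ for some $\zeta$. Note that $\theta_1=0$, and that $|\theta_\omega|\le2$ off $J$.

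For the first bound in (3), take $z'=z_0$. Then

$$d_{\{j\}}(f,c)=\sum_\omega c_\omega\big(e^{(\theta_\omega-\zeta)/2}-1\big)^2\ge\frac17\sum_\omega c_\omega\min((\theta_\omega-\zeta)^2,1).$$

Since $c_1\ge1/a$, the term $\omega=1$ gives $\min(\zeta^2,1)\le7a\,d_{\{j\}}$. It follows that $\sum_\omega c_\omega\min(\theta_\omega^2,1)\le28a\,d_{\{j\}}$. Sum this over $j$ and over $z=z_l$, and use $\|\bar w\|_1^2\le k\|\bar w\|_2^2$. We obtain $b\cdot c\le28ak^2D$. Hence $b\cdot f(z)\le2b\cdot c+2D\le V$.

For the second bound, observe that every nondecreasing $\psi$ satisfies

$$\Delta\psi:=\sum_\omega(f_\omega-f'_\omega)\psi(\theta_\omega)=\sum_\omega|f_\omega-f'_\omega|\,|\psi(\theta_\omega)-\psi(\zeta)|\ge0.$$

Let $\psi_0$ clip its argument to $[-3,3]$. Let $\psi^\pm_\alpha(\theta)=\pm\mathbf 1[\pm\theta>\max(\pm\theta_\alpha,2)]$. All these functions are nondecreasing. There are three cases.

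- If $|\zeta|\le2$, then $\Delta\psi_0\ge d_{\{j\}}(f,f')$. This holds because $(\sqrt{f_\omega}-\sqrt{f'_\omega})^2=|f_\omega-f'_\omega|\tanh(|\theta_\omega-\zeta|/4)$.
- If $\zeta>2$, choose $\alpha$ with the largest $\theta_\alpha\le\zeta$. Then $\psi_\alpha^+(\theta_\omega)$ is the indicator of $f_\omega>f'_\omega$. Thus $\Delta\psi^+_\alpha$ is the TV distance, which is at least $d_{\{j\}}/2$.
- If $\zeta<-2$, the same holds for some $\psi_\alpha^-$.

In all cases $d_{\{j\}}\le\Delta\psi_0+2\sum_\alpha(\Delta\psi_\alpha^++\Delta\psi_\alpha^-)$. As arrays indexed by $(j,\omega)$,

$$\psi_0=\sum_lu_lg^{(l)}+\int_0^3\big(T(1,u,s)-T(1,-u,s)\big)\,ds,\qquad\psi_\alpha^\pm=\pm T(\alpha,\pm u,2).$$

Summing over $j$ proves (3). ■

Lemma 4 controls one statistic at a time. To control all of $\mathcal G$ at a cost independent of $n$, we use brackets. The following is a weak version of the container lemma of [16].

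*Lemma 6:* Given a finitely supported probability measure on $\mathbb R^k$ and $0<\eta\le1/2$, there is a family of $(k/\eta)^{O(k^2)}$ sets with the following property. Every halfspace $\{w:w\cdot u>0\}$ lies between two members $B^-\subseteq B^+$ whose difference has measure at most $\eta$.

*Proof:* For vectors $u_1,\dots,u_k$, define

$$B^+=\{w:w\cdot u_i>0\text{ for some }i\},\qquad B^-=B^+\cap\{w:w\cdot u_i\ge0\text{ for all }i\}.$$

The sets $B^+\setminus B^-$ have VC dimension $k^{O(1)}$. By the $\eta$-net theorem [17], some set $\Sigma$ of $(k/\eta)^{O(1)}$ vectors meets each of them that has measure above $\eta$. Add the standard basis to $\Sigma$.

The hyperplanes orthogonal to the members of $\Sigma$ divide $\mathbb R^k$ into pointed cones, with at most $2|\Sigma|^{k-1}$ extreme rays in total. By Carathéodory's theorem, any $u\neq0$ is a positive combination of $k$ extreme rays $u_i$ of one closed cone, allowing repetitions. The resulting $B^\pm$ bracket the halfspace. Their difference misses $\Sigma$, so it has measure at most $\eta$. For $u=0$, use the empty set. ■

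We can now show that stabilizing a cell on a fresh random block halves its diameter. The partition may use that block adaptively and any number of times.

*Lemma 7:* Let $C$ be a cell determined by the features outside $U$. Let $Z$ be compact with $d_U$-diameter at most $D$. Let $A$ contain each element of $U$ independently with probability $r$, where $rD\ge m^{20}$. Partition $C$ in any way, possibly depending on $A$.

Each $A$-stable part $C'$ can then be assigned a compact set $Z_{C'}$ of $d_U$-diameter at most $D/2$, so that

$$\Pr\big(z\in Z,\ x\text{ lies in a stable part }C',\ z\notin Z_{C'}\ \big|\ C\big)\le\frac{2^{-m}}{rD}.$$

The probability is over $A$ as well as $(z,x)$.

*Proof:* Assume $Z\ne\emptyset$ and apply Lemma 5. Put $v=rV$ and $\eta=D/(28(2k+4a+6)V)$. Then $v\ge rD\ge m^{20}$ and $1/\eta\le m$. For $z\in Z$, call $(z,x)$ *typical* if

$$b\cdot x_A\le2v,\qquad|g\cdot x_A-r\,g\cdot f(z)|\le\eta v\quad\text{for all }g\in\mathcal G.$$

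Given $z$ and $C$, the features of $x_A$ are independent. Each statistic above has variance at most $v$. Bernstein's inequality therefore handles $b$ and the $g^{(l)}$, with failure probability at most $2(k+1)e^{-\eta^2v/4}$.

For the sets $T$, symmetrize with an independent copy of $x_A$. This doubles the failure probability and halves the allowed deviation. Except with probability $e^{-2v/3}$, at most $4v$ features have an entry in $J$ in either copy. The sets $T$ have at most $a(8v+1)^{2k+2}$ traces on those entries. Swapping the copies independently in each feature and using Hoeffding's inequality bounds the failure probability by

$$2e^{-2v/3}+4a(8v+1)^{2k+2}e^{-\eta^2v/32}.$$

Altogether, typicality fails with probability at most $2^{-m-1}/v$.

Now fix $A$ and a stable part $C'$, and let $\mu=\mathbb E[x_A\mid C']$. For fixed $\alpha$, each set $T$ is the intersection of two halfspaces in $\mathbb R^{k+1}$. Apply Lemma 6 to each of them with tolerance $\eta/2$, using the measure $\mu$ on $J$, and intersect the brackets. This gives $\exp(O(k^2\log(ka)))$ subsets of $J$ that bracket every $T$ with $\mu$-width at most $\eta\,b\cdot\mu$.

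Call $x\in C'$ *central* if

$$|g\cdot(x_A-\mu)|\le\eta\sqrt v\,\sqrt{b\cdot\mu+1}\tag{4}$$

whenever $g$ is $b$, some $g^{(l)}$, or a bracket. There are at most $2^m$ such arrays, and all satisfy $g^2\le b$. By Lemma 4 and Markov's inequality, centrality fails with conditional probability at most $(O(m^{12})/v)^m\le2^{-m-1}/v$.

Let $Z_{C'}$ be the closure of the set of $z\in Z$ that form a typical pair with some central $x\in C'$. The probability bound follows, and it remains to bound the diameter.

Take two such pairs $(z,x)$ and $(z',x')$. Typicality and (4) with $g=b$ give $b\cdot\mu+1\le6v$. So every deviation in (4) is at most $3\eta v$, and every bracket has width at most $6\eta v$. For a set $T$ with brackets $B^\pm$,

$$T\cdot(x_A-x'_A)\le B^+\cdot x_A-B^-\cdot x'_A\le12\eta v.$$

The same bound holds with the pairs exchanged, and for each $g^{(l)}$. Typicality now gives $|g\cdot(f(z)-f(z'))|\le14\eta V$ throughout $\mathcal G$. By (3), the distance is at most $D/2$. ■

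Repeating Lemma 7 localizes most codes. The remaining codes may be far away, so the center of a cell must be estimated robustly. We use the following consequence of the result on binary product distributions in [18].

*Theorem 2:* (Robust Product Estimation [18]) There is an absolute constant $\gamma>0$ for which the following holds. Given independent samples from a distribution within TV distance $2\gamma$ of a product distribution $\Pi$ on $\{0,1\}^n$, one can find a product distribution within TV distance $1/2$ of $\Pi$. The algorithm succeeds with probability $1-\tau$ and uses $\mathrm{poly}(n,\log(1/\tau))$ samples and time.

*Lemma 8:* Let $C$ be as in Lemma 1 and determined by the features outside $U$. Suppose $\Pr(z\in Z\mid C)\ge1-\gamma$, where $Z$ has $d_U$-diameter at most $R$ and $1\le R\le m^{O(1)}$. In moderate time and with high probability, one can find probability vectors $(c_j)_{j\in U}$ with $d_U(f(z),c)=O(aR^2)$ for all $z\in Z$.

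*Proof:* Fix $z_0\in Z$. Give feature $j$ the weight $\beta_j=\mathbb E[d_{\{j\}}(f(z),f(z_0))\mid C,\,z\in Z]$. These weights sum to at most $R$.

Assign the features independently and uniformly to $\lceil10R^2/\gamma^4\rceil$ groups. With probability at least $9/10$, the sum of $\beta_j\beta_{j'}$ over ordered pairs $j\ne j'$ in a common group is at most $\gamma^4$. Each group then has weight at most $\gamma^2$ once its heaviest feature is removed.

Given $C$, the law of a group is consequently within TV distance $2\gamma$ of a product distribution. That product agrees with $f(z_0)$ except on the heaviest feature.

For each group and each $\omega$, apply Theorem 2 to the bits $x_{j\omega}$. Two products at TV distance at most $1/2$ have Hellinger affinity at least $1/2$, and so have $d\le2\log2$. The heaviest feature adds at most $1$. The combined estimate therefore has $d_U$-error $O(aR^2)$ from $f(z_0)$, with probability at least $4/5$.

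Replacing each $\sqrt{c_j}$ by a nearest nonnegative unit vector multiplies the error by at most four. To amplify the confidence, repeat the procedure and choose the estimate with the least median distance to the others. The triangle inequality extends the bound to all of $Z$. ■

A bounded error in $d$ does not yet give a small error in TV. The last step closes this gap by fitting a positive semidefinite density model [19], [20]. Related local expansions are used for product states in [21] and for Gaussian mixtures in [12]. The midpoint argument below is standard for convex classes [22].

*Lemma 9:* Let $\mathcal L$ be a list of moderately many product distributions. Suppose that, with $\pi$-probability $1-O(2^{-m})$, some $c\in\mathcal L$ has $d(f(z),c)\le R'$, where $m\le R'\le m^{O(1)}$. In moderate time and with high probability, one can find $\hat P$ with $\mathrm{TV}(\hat P,P)=O(2^{-m/2})$. It can be evaluated and sampled in moderate time.

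*Proof:* Add the uniform distribution to $\mathcal L$. For $c\in\mathcal L$, extend each $\sqrt{c_j}$ to an orthonormal basis of $\mathbb R^a$. The tensor products of these vectors are orthonormal functions of $x$. Let $\phi_c(x)$ list those in which at most $s=\lceil11R'\rceil$ factors differ from $\sqrt{c_j}$.

Expand $\sqrt{P_z}$ in the full basis. Under the squared coefficients, the factors differ from $\sqrt{c_j}$ independently, with probabilities $1-\langle\sqrt{f_j(z)},\sqrt{c_j}\rangle^2\le d_{\{j\}}(f(z),c)$. If $d(f(z),c)\le R'$, truncation thus discards squared norm at most $(R')^s/s!\le4^{-m}$. The square of the normalized truncation is within TV distance $2^{-m}$ of $P_z$.

Averaging over $z$ shows that $P$ is within TV distance $\epsilon_0=\Theta(2^{-m})$ of a distribution

$$P_M(x)=\sum_{c\in\mathcal L}\phi_c(x)^\top M_c\,\phi_c(x),\qquad M=\mathrm{diag}(M_c)\succeq0,\quad\mathrm{tr}(M)=1.\tag{5}$$

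The dimension $K$ of $M$ is moderate. Impose the further constraint $M\succeq\epsilon_0I/K$. The class remains convex, and it contains some $G$ with $\mathrm{TV}(P,G)\le2\epsilon_0$.

On this class, $P_M/P_{I/K}$ lies in $[\epsilon_0,K]$. Its logarithm is concave and $(K/\epsilon_0)$-Lipschitz in $M$. By a covering argument, moderately many samples estimate the mean of this logarithm uniformly. Concave maximization then returns $\hat P$ whose expected log likelihood is within $\epsilon_0$ of the best in the class.

Compare $\hat P$ with $(G+\hat P)/2$ and use $\log y\ge1-1/y$. This gives $\mathbb E_P[(G-\hat P)/(G+\hat P)]\le\epsilon_0$. The integrand lies in $[-1,1]$, so

$$\mathrm{TV}(G,\hat P)^2\le\frac12\sum_x\frac{(G-\hat P)^2}{G+\hat P}=\mathbb E_G\frac{G-\hat P}{G+\hat P}\le5\epsilon_0.$$

Finally, (5) is a sum of moderately many product functions. All its marginals can be computed, so it can be sampled one feature at a time. ■

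### A. Algorithm

Put $R=3m^{20}$, $L=\lceil\log_2n\rceil$ and $r_i=\frac16(2/3)^{L-i}$ for $1\le i\le L$. Note that $\sum_ir_i\le1/2$.

1. Assign each feature independently to at most one of the blocks $A_1,\dots,A_L,A_1',\dots,A_L'$. It goes to each of $A_i$ and $A_i'$ with probability $r_i$.
2. Grow a tree from the whole space in $L$ rounds. In round $i$, apply Lemma 1 with block $A_i$ until every remaining leaf is certified stable. Estimate each new cell's probability to within $\delta/2$, and abandon the cell if the estimate is below $\delta$.
3. For each leaf, run the procedure of Lemma 8 on the unused features $U=[n]\setminus\bigcup_iA_i$.
4. Repeat steps 2 and 3 with the blocks $A_i'$. On $U$, let $\hat f(x)$ be the center of the leaf containing $x$ in the first tree. Off $U$, use the center from the second tree.
5. Apply Lemma 9 to the list of all values of $\hat f$ obtained from pairs of leaves.

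*Proof of Theorem 1:* By Lemma 3 there are moderately many cells, and we may halt if that bound is exceeded. The total cost is therefore moderate. With probability at least $0.99$, all subroutines whose hypotheses hold succeed. Abandoned cells then have total probability at most $2^{-m}$ in each tree.

Consider the first tree. Assign to the root a closed ball of codes with $\pi$-probability at least $1-2^{-m}$. Its diameter is at most $2n\le2^LR$.

Inductively, each cell entering round $i$ has a set of codes of diameter at most $D=2^{L-i+1}R$ on the features not yet used. The cell depends only on earlier blocks. Given the earlier rounds, $A_i$ contains each unused feature independently with some probability $r\ge r_i$. Thus

$$rD\ge m^{20}(4/3)^{L-i},$$

and Lemma 7 applies.

The losses in Lemma 7 form a geometric series with sum below $2^{-m}$. By Markov's inequality, with probability at least $0.99$ over the algorithm, the total loss is at most $100\cdot2^{-m}$. In that case a new pair $(z,x)$ has $z$ in the set assigned to its leaf with probability $1-O(2^{-m})$. These sets have $d_U$-diameter at most $R$.

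Leaves that violate the hypothesis of Lemma 8 have total probability $O(2^{-m}/\gamma)$. The same argument applies to the second tree, whose unused features include the complement of $U$. Hence

$$\Pr\big(d(\hat f(x),f(z))\le O(aR^2)\big)\ge1-O(2^{-m}).$$

This proves (a). It also verifies the hypothesis of Lemma 9, which proves (b). The failure probabilities of the algorithm sum to less than $1/10$. ■

## IV. Count Data and a Lower Bound

The exponent in Theorem 1 depends on the alphabet size. For the usual count models, this dependence can be avoided by an exact reduction to binary data.

*Corollary 1:* Suppose the features are conditionally independent, with natural parameters $z\cdot w_j$ for $z\in\mathbb R^k$. Suppose each is either binomial with a known number of trials at most $B$, or Poisson with mean almost surely at most $B$, where $B\ge1$ is known. With probability at least $9/10$, one can construct a sampler within TV distance $\epsilon$ of $P$ in time $(nB/\epsilon)^{\mathrm{poly}(k,\log(1/\epsilon))}$.

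*Proof:* Replace a binomial count by a uniformly random binary string with that sum, having one bit per trial. Distribute a Poisson count uniformly at random among $s=\lceil nB^2/\epsilon\rceil$ bins. Discard the observation if any bin receives two or more counts. This happens with probability at most $nB^2/(2s)\le\epsilon/2$.

Given $z$ and acceptance, the bins are independent bits with log odds $z\cdot w_j-\log s$. Acceptance reweights $\pi$, which was arbitrary. The accepted data therefore follow (1) exactly, with $a=2$ and rank $k+1$. Apply Theorem 1(b) with accuracy $\epsilon/2$, and sum the bits of each feature. ■

The exponent cannot be made independent of the rank, even with unlimited computation.

*Proposition 1:* For $a=2$, rank $k=2s+1$ with $1\le s<n$, and a sufficiently small constant $\epsilon$, guarantee (b) requires $\Omega\big(\binom ns\big)$ samples.

*Proof:* Let feature $j$ have log odds $z\cdot(1,j,\dots,j^{2s})$. For a set $T\subseteq[n]$ of size $s$, the polynomial $\frac12-\prod_{i\in T}(j-i)^2$ is positive on $T$ and negative on the rest of $[n]$. Scaling its coefficients makes $P_z$ approach the point mass at $T$. Every distribution on these $\binom ns$ points is thus a limit of rank-$k$ models. Learning an arbitrary distribution on $K$ points to small constant TV error requires $\Omega(K)$ samples. ■

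## V. Conclusion

For data drawn from the model, discrete exponential family PCA can be learned and denoised in polynomial time at any fixed rank, alphabet and accuracy. No knowledge of the family is needed, and no condition is placed on the loadings or the codes.

The algorithm is not intended for practical use, since its exponent is large and it needs far more observations than features. It also does not minimize the matrix factorization objective of [1], [2]. It would be interesting to obtain polynomial dependence on $1/\epsilon$, and to handle the Markov random field base measures suggested in [2].
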